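\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ca}{\mathbf{C}^\alpha}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}
\title{Nearly Optimal Cameras for Geometrically Regular Images\\ with Unknown Blur}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A camera records $N$ fixed linear measurements of an image corrupted by a white noise of level $\sigma\le1$. For periodic $\Ca$ geometrically regular images, $\alpha>1$, we determine the minimax quadratic risk of the best camera, up to a power of $\log N$. If the edges are isolated away from finitely many junctions and are blurred by an unknown $\Ca$ kernel of unit mass, this risk is
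\[
\sigma^{\frac{2\alpha}{\alpha+1}}
+\bigl(\sigma^2/\sqrt N\bigr)^{\frac{\alpha}{2\alpha+1}}
+\bigl(\sigma^2/N\bigr)^{\min(\frac{\alpha}{2\alpha+2},\frac13)}
+N^{-\alpha}.
\]
We also find the rates for sharp isolated edges and for edges that may be arbitrarily close. One random camera, whose law depends only on $N$, attains all three. Under unknown blur, neither the ideal low-pass camera nor a square grid of identical local pixels beats $N^{-1/2}$ by more than a logarithmic factor. Our estimators use $\sigma$ and the parameters of the class, and rely on exhaustive search.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Dossal, Le Pennec and Mallat \cite{DLM} estimate a geometrically regular image in two steps. A camera projects the noisy image on a space of dimension $N$, and a model is then selected from these $N$ numbers. They optimize the second step, and ask of the camera only that its resolution be fine enough. This paper optimizes both steps. For each number of sensors and each noise level, it gives the smallest minimax risk that a camera can achieve, up to logarithmic factors, and it constructs a camera that achieves it. The measurements are linear and fixed in advance, and the images are periodic with regularity $\alpha>1$.

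Section~\ref{sec:model} defines three classes of images: sharp isolated edges, isolated edges with an unknown blur of unit mass, and possibly blurred edges with no separation condition. When the whole noisy image is observed, they all have the rate $\sigma^{2\alpha/(\alpha+1)}$ of Korostelev and Tsybakov \cite{KT}, up to logarithms. A limited number of sensors tells them apart. The section ends with a review of earlier work.

Section~\ref{sec:lower} proves lower bounds for every camera. In particular, the rate of \cite{KT} requires at least of the order of $\sigma^{-4\alpha/(\alpha+1)}$ sensors, whatever their design. Section~\ref{sec:random} constructs a camera that takes the same number of random measurements in each frequency octave, and studies model selection inside one octave.

For isolated edges, estimating each octave separately is not enough. Section~\ref{sec:estimation} states an extrapolation inequality, proved in the Appendix, which bounds the fine scales of the difference of two sharp images by coarser scales. It allows us to read the geometry at coarse scales, so that the measurements at the finest scales only have to identify the blur. Theorem~\ref{th:main} concludes that the lower bounds are attained up to logarithms. Theorem~\ref{th:usual} then treats conventional cameras. For sharp isolated edges without junctions, the low-pass camera is nearly optimal when $\sigma^2\ge N^{-\alpha}$. An unknown blur destroys its sub-pixel accuracy, while the random camera retains a risk far below $N^{-1/2}$ when the noise is small.

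\section{Image acquisition}\label{sec:model}

\subsection{Cameras in white noise}

Images are real functions on $\T^2=\R^2/\Z^2$, identified with periodic functions, and $\|\cdot\|$ is the $L^2$ norm. The noisy image is
\[
\mathrm dX_z=f(z)\,\mathrm dz+\sigma\,\mathrm dW_z,\qquad 0\le\sigma\le1 .
\]
As in \cite{DLM}, a camera with sensor responses $\phi_1,\dots,\phi_N$ records $X_{\phi_1},\dots,X_{\phi_N}$. This amounts to observing $P_VX$, where $V$ is the span of the responses. We thus call any finite dimensional subspace $V\subset L^2(\T^2)$ a \emph{camera}. For a class $\cF$ of images, let
\[
\cR(\cF,V,\sigma)=\inf_F\sup_{f\in\cF}E\|f-F\|^2 ,
\]
where $F$ ranges over the estimators computed from $P_VX$. They need not take their values in $V$. Our goal is to minimize this risk over all $V$ of dimension at most $N$.

\subsection{Three classes of geometrically regular images}

Fix $\alpha>1$, an integer $G\ge2$ and $L\ge L_0(\alpha)$, where $L_0(\alpha)\ge8$ is a sufficiently large constant. Let $p=\lceil\alpha\rceil-1$. The $\Ca$ norm bounds the derivatives of order at most $p$ and the $(\alpha-p)$-H\"older constant of those of order $p$. An \emph{edge region at $z$} is a set $H=\{y>\gamma(x)\}$, written in some orthonormal frame with origin $z$, with $\|\gamma\|_{\Ca(\R)}\le L$. The following is a version with uniform constants of the model of \cite{LPM,DLM}.

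\begin{definition}\label{def:sharp}
An image $f$ belongs to $\cP$ if, on every ball $B(z,1/8)$,
\begin{equation}\label{eq:chart}
f=\sum_{I\subset\{1,\dots,G\}}a_I\prod_{i\in I}\one_{H_i}\quad\text{a.e.},
\end{equation}
where the $H_i$ are edge regions at $z$ and $\|a_I\|_{\Ca(\R^2)}\le L$.

It has \emph{isolated edges} if, in addition, there is a set $Z_f\subset\T^2$ of at most $G$ junctions with the following property. For every $z\notin Z_f$, on the ball of centre $z$ and radius $\min(1,\dist(z,Z_f))/L$, one has $f=a+b\one_H$ a.e., where $H$ is an edge region at $z$ and $\|a\|_{\Ca},\|b\|_{\Ca}\le L$.
\end{definition}

\begin{definition}
A \emph{kernel} of width $s\in(0,1]$ is a function $h=s^{-2}h_1(\cdot/s)$, with $h_1$ supported in $[-1,1]^2$ and $\|h_1\|_{\Ca}\le L$. The Dirac mass is the kernel of width $0$. We consider three classes $\cS\subset\cB\subset\cG$:
\begin{itemize}
\item $\cS$ consists of the images of $\cP$ with isolated edges;
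\item $\cB$ consists of the images $h\star\tilde f$, with $\tilde f\in\cS$ and $h$ a kernel of integral $1$;
\item $\cG$ consists of the images $h\star\tilde f$, with $\tilde f\in\cP$ and $h$ any kernel.
\end{itemize}
We write $\cS_0$ for the images of $\cS$ with no junction.
\end{definition}

Corners and transversal crossings are allowed in $\cS$. The class $\cG$ also contains thin lines and tangent edges. The contrast of an edge is not bounded below and may vanish. The three rates are
\begin{align*}
\delta_\cS&=\max\Bigl\{\sigma^{\frac{2\alpha}{\alpha+1}},\ \bigl(\sigma^2/\sqrt N\bigr)^{\frac{\alpha}{2\alpha+1}},\ \bigl(\sigma^2/N\bigr)^{\frac{\alpha}{2\alpha+2}},\ N^{-\alpha}\Bigr\},\\
\delta_\cB&=\max\Bigl\{\delta_\cS,\ \bigl(\sigma^2/N\bigr)^{\frac13}\Bigr\},\\
\delta_\cG&=\max\Bigl\{\sigma^{\frac{2\alpha}{\alpha+1}},\ \bigl(\sigma^2/N\bigr)^{\frac{\alpha}{3\alpha+1}},\ N^{-\alpha}\Bigr\}.
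\end{align*}
We assume $N\ge3$. Unless otherwise stated, the constants $c$, $C$ and those implied by $\lesssim$ depend only on $\alpha,L,G$. We write $A\lessapprox B$ for $A\le C(\log N)^CB$.

\subsection{Sub-pixel and compressed acquisition}

The estimators of Korostelev and Tsybakov \cite{KT}, the wedgelets of Donoho \cite{wedge} and the bandlets of \cite{DLM} are studied for a prescribed acquisition. Two other lines of work show that one can recover more than $P_Vf$.

The first is sub-pixel reconstruction, which goes back at least to Harten \cite{Harten} in one dimension. Cohen, Mula and Somacal \cite{CMS} recover the indicator of a smooth domain from its cell averages, at high order, through local stability inequalities for families of simple interfaces. Theorem~\ref{th:extra} is an inequality of this kind. It allows an unknown regular background, a varying and possibly vanishing contrast, and junctions.

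The second is compressed sensing \cite{CS}. Spreading the measurements across scales is a known idea \cite{TD,KW,AHPR}, and so is the amplification of the noise by a random projection, called noise folding \cite{AE}. Haupt and Nowak \cite{HN}, and Jiang, Raskutti and Willett \cite{JRW} for Poisson data, compare particular compressed and conventional schemes. For point samples of Besov functions, DeVore et al.\ \cite{DNPPS} obtain rates that are sharp jointly in the noise level and in the number of samples.

We seek such a joint rate for blurred geometric images, with the measurements themselves optimized. We start with the obstructions.

\section{Limits of an arbitrary camera}\label{sec:lower}

\subsection{Frequency bands}

For dyadic $\rho\le1/2$, let $W_\rho$ be the space of real trigonometric polynomials with frequencies $1/(2\rho)<|k|\le1/\rho$. Let $W_1$ correspond to $|k|\le1$. Denote by $\Delta_\rho$ the orthogonal projection on $W_\rho$, whose dimension is of order $\rho^{-2}$. For $u\in L^2(\R^2)$ and $0<\rho\le1$, put
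\[
\cE_u(\rho)=\int_{1/(2\rho)\le|\xi|\le1/\rho}|\hat u(\xi)|^2\,\mathrm d\xi .
\]

Fix a smooth function $\psi$, supported in the unit ball and orthogonal to the polynomials of degree at most $p$, with $|\hat\psi|\ge1$ on $1/2\le|\xi|\le1$. A multiple of an iterated Laplacian of a narrow bump will do. With $\psi_\rho=\rho^{-2}\psi(\cdot/\rho)$, the quantity $\|\psi_\rho\star u\|^2$ bounds $\cE_u(\rho)$ on the plane, and bounds $\|\Delta_\rho u\|^2$ on the torus if $\rho\le1/2$.

Edges are Lipschitz graphs and kernels have bounded $L^1$ norm. Hence every $f\in\cG$ satisfies
\begin{equation}\label{eq:basic}
\|f\|_\infty\lesssim1,\qquad\|f(\cdot-t)-f\|^2\lesssim|t|,\qquad\|\Delta_\rho f\|^2\lesssim\rho .
\end{equation}
The third bound follows from the second because $\int\psi=0$. Moreover, if $|u|\lesssim\one_S$ and $S$ lies within $C\delta$ of a bounded number of edges, then
\begin{equation}\label{eq:strip}
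\|\psi_\rho\star u\|^2\le\|\psi_\rho\star u\|_\infty\|\psi_\rho\star u\|_1\lesssim\frac\delta\rho\,|S| .
\end{equation}

\subsection{Averaging over the position of the image}

A fixed camera cannot be tuned to the position and orientation of an edge. Placing a difficult image at random therefore reduces the camera to an allocation of $N$ units of weight among the frequencies.

\begin{theorem}\label{th:lower}
For every camera $V$ of dimension at most $N$, every $\sigma\in[0,1]$ and $\cF\in\{\cS,\cB,\cG\}$,
\[
\cR(\cF,V,\sigma)\gtrsim\delta_\cF .
\]
The bound for $\cS$ already holds on $\cS_0$. The bound for $\cB$ holds with nonnegative kernels, and the bound for $\cG$ holds without blur.
\end{theorem}

\begin{proof}
We use Assouad's lemma \cite[Chapter 2]{Tsy} in the following form. If $u_1,\dots,u_M$ are orthogonal and $f_0+\sum\theta_iu_i\in\cF$ for all $\theta\in\{0,1\}^M$, then
\begin{equation}\label{eq:assouad}
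\cR(\cF,V,\sigma)\gtrsim\sum_i\|u_i\|^2\,\one\{\|P_Vu_i\|\le\sigma\}.
\end{equation}

\emph{The term $N^{-\alpha}$.} Let $q=\lceil\sqrt{2N}\rceil$, and place a smooth bump of height $cq^{-\alpha}$ in each square of the $q\times q$ grid. Their combinations with coefficients in $[-1,1]$ lie in $\cS_0$. The condition $P_Vu=0$ cuts this cube of coefficients by at most $N$ linear equations. An extreme point of the section has at least $q^2-N$ coordinates equal to $\pm1$. This gives $u\in\cS_0$ with $P_Vu=0$ and $\|u\|^2\gtrsim N^{-\alpha}$, and \eqref{eq:assouad} applies. For the other terms we may assume $\sigma>0$.

\emph{Random placement.} Let $\omega=(t,O,\lambda)$ be uniform on $\T^2\times SO(2)\times[1,2]$. For $u$ supported in $B(0,1/4)$, let $u^\omega$ be the periodization of $u(\lambda O^{-1}(\cdot-t))$. Put $w_k=\|P_Ve^{2i\pi k\cdot z}\|^2$ for $k\in\Z^2$, so that $0\le w_k\le1$ and $\sum w_k\le N$. Averaging first over $t$ gives
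\[
E_\omega\|P_Vu^\omega\|^2=\sum_kw_kU(k),\qquad U(k)=E_\omega\bigl[\lambda^{-4}|\hat u(O^{-1}k/\lambda)|^2\bigr].
\]
For $k\ne0$, the point $O^{-1}k/\lambda$ has a density $O(|k|^{-2})$ on the annulus $|k|/2\le|\xi|\le|k|$. Thus
\begin{equation}\label{eq:U}
U(k)\lesssim|k|^{-2}\cE_u(1/|k|).
\end{equation}
In each construction below, $\sum_i\|u_i\|^2\gtrsim\delta$ and all the placed images belong to the class. If $E_\omega\|P_Vu_i^\omega\|^2\le\sigma^2/2$ for each $i$, then Markov's inequality and the average of \eqref{eq:assouad} over $\omega$ give $\cR\gtrsim\delta$.

Let $\delta$ be smaller than a small constant and let $\ell=\delta^{1/\alpha}$. Let $a$ be smooth, supported in $B(0,1/5)$, of small $\Ca$ norm, and equal to a constant $a_0>0$ on $B(0,1/8)$.

\emph{One sharp edge.} Let $b$ be a smooth bump on $[0,1]$, with $0\le b\le1$ and of small $\Ca$ norm. Set $M=\lfloor1/(16\ell)\rfloor$ and
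\[
\gamma_\theta(x)=\delta\sum_{0\le i<M}\theta_i\,b(x/\ell-i).
\]
The images $a\one\{y>\gamma_\theta(x)\}$ have the required form, with
\[
u_i=-a_0\one\{0<y\le\delta b(x/\ell-i)\},\qquad\|u_i\|^2\asymp\|u_i\|_1\asymp\delta\ell .
\]
We have $U(k)\lesssim\delta^2\ell^2$ for all $k$. By \eqref{eq:strip} and \eqref{eq:U}, we also have $U(k)\lesssim\delta^2\ell/(1+|k|)$. Splitting the sum at $|k|=\sqrt N$ shows that $\sum w_k/(1+|k|)\lesssim\sqrt N$. Therefore
\[
E_\omega\|P_Vu_i^\omega\|^2\lesssim\min\bigl(\delta\ell,\ \delta^2\ell\sqrt N,\ \delta^2\ell^2N\bigr).
\]
This is at most $\sigma^2/2$ when $\delta$ is a small multiple of any of the first three terms of $\delta_\cS$.

\emph{A blurred edge.} Let $f_0=a\one\{y>0\}$, let $h$ be a radial probability kernel of width $\delta$, and use the single perturbation $u=h\star f_0-f_0$. Since $f_0$ jumps and $|\nabla(h\star f_0)|\lesssim1/\delta$, we have $\|u\|^2\gtrsim\delta$. Also $\cE_{f_0}(\rho)\lesssim\rho$, as in \eqref{eq:basic}, and $|1-\hat h(\xi)|\lesssim\min(1,\delta|\xi|)^2$. Hence $U(0)=0$ and
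\[
U(k)\lesssim|k|^{-3}\min(1,\delta|k|)^4\lesssim\delta^3 .
\]
So $E_\omega\|P_Vu^\omega\|^2\lesssim N\delta^3$, which gives the term $(\sigma^2/N)^{1/3}$.

\emph{A thin line.} Use the images $a\one\{\gamma_\theta(x)<y\le\gamma_\theta(x)+\delta\}$. The perturbations are $u_i'=u_i-u_i(\cdot-(0,\delta))$, and $\|u_i'\|^2=2\|u_i\|^2$. Since $|\widehat{u_i'}(\xi)|\le2\pi\delta|\xi|\,|\hat u_i(\xi)|$, we get $U(0)=0$ and, by \eqref{eq:U}, $U(k)\lesssim\delta^2\|u_i\|^2\lesssim\delta^3\ell$. The condition $N\delta^3\ell\le c\sigma^2$ gives the term $(\sigma^2/N)^{\alpha/(3\alpha+1)}$.
\end{proof}

\section{Random camera and model selection}\label{sec:random}

\subsection{Finite models in a band}

An $\varepsilon$-net of a set is a subset that approximates each of its points within $\varepsilon$. Any covering by balls yields a net of twice the radius.

\begin{lemma}\label{lem:nets}
Let $0<\ell\le1/2$ and $\delta=\ell^\alpha$, and let $\rho$ be dyadic.
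\begin{enumerate}
\item[(i)] $\Delta_\rho\cP$ has a $C(\delta/\sqrt\rho+\rho^\alpha)$-net $T$ with $\log|T|\lesssim\ell^{-1}\log(1/\ell)$.
\item[(ii)] If $g\in\cP$ and $\rho\ge\delta$, the set of all $\Delta_\rho(h\star g(\cdot+t))$, with $h$ a kernel and $t\in\T^2$, has a $C\sqrt\delta$-net $T$ with $\log|T|\lesssim(\rho/\delta)^{1/\alpha}+\log(1/\delta)$.
\item[(iii)] $\Delta_\rho\cG$ has a $C\sqrt\delta$-net $T$ with $\log|T|\lesssim\ell^{-1}\log(1/\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A fixed smooth partition of unity writes $f\in\cP$ as the periodization of a bounded number of terms $a\prod_i\one_{H_i}$. In each term $\|a\|_{\Ca}\lesssim1$ and $a$ is supported in a fixed ball $B(z_0,1/8)$. It suffices to treat one term.

Record to precision $\delta$ the angle of the frame of each $H_i$, and the derivatives of order at most $p$ of its graph on $\ell\Z\cap[-1,1]$. For each value of this record, fix representative regions $H_i^0$, and let $\Gamma$ be the union of their boundaries. Next, record to precision $\delta$ the derivatives of order at most $p$ of $a$ on two subsets of $B(z_0,1)$: the points of $\sqrt\ell\,\Z^2$, and the points of $\ell\Z^2$ within $\ell$ of $\Gamma$. In all, $O(1/\ell)$ bounded numbers are recorded.

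By Taylor's formula, two terms with the same record differ by $b\prod_i\one_{H_i^0}+u$. Here $u$ is bounded and supported within $C\delta$ of $\Gamma$, while
\[
\|b\|_{\Ca}\lesssim1,\qquad|b|\lesssim\sqrt\delta,\qquad|b(z)|\lesssim(\ell+\dist(z,\Gamma))^\alpha .
\]
The convolution of the first part with $\psi_\rho$ is $O(\rho^\alpha)$ at points farther than $\rho$ from $\Gamma$, and $O((\ell+\rho)^\alpha)$ elsewhere. By \eqref{eq:strip}, $\|\psi_\rho\star u\|\lesssim\delta/\sqrt\rho$. This proves (i), the case $\rho=1$ being trivial. The same records also give a $C\sqrt\delta$-net of $\cP$ itself.

(ii) By \eqref{eq:basic}, we may round $t$ to precision $\delta$. For the same reason, a kernel of width $s\le\delta$ may be replaced by a Dirac mass with weight $\int h$, rounded to precision $\delta$.

If $s>\delta$, round $s$ to precision $\delta^2$, which changes $h$ by $O(\delta)$ in $L^1$. Then approximate $h_1$ uniformly within $\varepsilon=\sqrt{\delta/\rho}$. A $\Ca$ ball on a square has $\varepsilon$-entropy $O(\varepsilon^{-2/\alpha})$ in the uniform norm \cite{KoTi}. We conclude with
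\[
\|\Delta_\rho((h-h')\star g)\|\lesssim\|h-h'\|_1\sqrt\rho .
\]

(iii) If $\rho<\delta$, take $T=\{0\}$. Otherwise apply (ii) to each point of the $C\sqrt\delta$-net of $\cP$, and use $(\rho/\delta)^{1/\alpha}\le1/\ell$.
\end{proof}

\subsection{The same number of sensors in each band}

Let $J=\lceil(\log N)^2\rceil$ and $n=\lfloor N/J\rfloor$. For each of the $J$ bands $\rho>2^{-J}$, let $V_\rho=W_\rho$ if $\dim W_\rho\le n$. Otherwise let $V_\rho$ be a uniformly distributed subspace of $W_\rho$ of dimension $n$. Our camera is
\[
V_N^*=\bigoplus_{\rho>2^{-J}}V_\rho,\qquad\dim V_N^*\le N .
\]
Put $A_\rho=(\dim W_\rho/\dim V_\rho)^{1/2}P_{V_\rho}$. The camera provides $A_\rho X$, which is $A_\rho f$ plus a white noise on $V_\rho$ of variance $O(\sigma^2\kappa(\rho))$, where
\[
\kappa(\rho)=\max(1,\tau^2/\rho^2),\qquad\tau=n^{-1/2}.
\]
The length $\tau$ plays the role of a pixel width. Set $\ell_0=(\log N)^2/n$ and $\delta_0=\ell_0^\alpha$. The next lemma is a chaining argument of a standard type, see \cite{KM}.

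\begin{lemma}\label{lem:embed}
For $N$ large enough, with probability at least $1-1/N$, all the bands $\rho>2^{-J}$ satisfy
\[
\bigl|\,\|A_\rho(f-g)\|-\|\Delta_\rho(f-g)\|\,\bigr|\le\tfrac12\|\Delta_\rho(f-g)\|+C\eta
\]
in both of the following cases:
\begin{enumerate}
\item[(i)] for all $f,g\in\cG$, with $\eta=\sqrt{\delta_0}$;
\item[(ii)] for all $f,g\in\cP$, with $\eta=\delta_0/\sqrt\rho+\sqrt{\kappa(\rho)}\,\rho^\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $v\in W_\rho$ and $t>0$, concentration on the sphere \cite[Lemma 5.3.2]{Ver} gives
\[
\mathbb P\bigl\{\bigl|\|A_\rho v\|-\|v\|\bigr|>t\|v\|\bigr\}\le2e^{-cnt^2}.
\]
Apply Lemma~\ref{lem:nets} with $\ell=2^{-j}\ell_0$, $j\ge0$. We obtain nets $T_j$ of $\Delta_\rho\cG$, or of $\Delta_\rho\cP$, of radius $\varepsilon2^{-\beta j}+\varepsilon'$, with
\[
\log|T_j|\lesssim2^j(j+1)\,n/\log N .
\]
In case (i), $(\varepsilon,\beta,\varepsilon')=(C\sqrt{\delta_0},\alpha/2,0)$. In case (ii), it is $(C\delta_0/\sqrt\rho,\alpha,C\rho^\alpha)$. In both cases $\beta>1/2$.

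By a union bound, two properties hold outside an event of probability $Ce^{-cn}$. Distances within $T_0$ are preserved by $A_\rho$ with relative error at most $1/2$. For each $j\ge1$, distances within $T_j\cup T_{j-1}$ are multiplied by at most $C2^{j/2}(j+1)$.

Let $v$ belong to the set under study, and let $v_j$ be a nearest point in $T_j$. Follow the chain $v_0,v_1,\dots$ up to the first $j$ for which $\varepsilon2^{-\beta j}\le\varepsilon'$, or indefinitely if $\varepsilon'=0$. The remainder has norm at most $2\varepsilon'$, and $\|A_\rho\|\lesssim\sqrt{\kappa(\rho)}$. Hence
\[
\|A_\rho(v-v_0)\|\lesssim\sum_{j\ge1}2^{j/2}(j+1)\,\varepsilon2^{-\beta j}+\sqrt{\kappa(\rho)}\,\varepsilon'\lesssim\eta .
\]
Since also $\|v-v_0\|\lesssim\eta$, the property of $T_0$ extends to the whole set as claimed. A union bound over the $J$ bands completes the proof.
\end{proof}

From now on $N$ is large and we fix a camera for which Lemma~\ref{lem:embed} holds. This choice does not involve $\sigma$. All the bands $\rho\ge\delta_0$ are measured, since $2^{-J}<\delta_0$.

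\subsection{Selection in one band}

For a finite set $T\subset W_\rho$, let $\hat v(T)$ minimize $\|A_\rho X-A_\rho v\|$ over $v\in T$. The next lemma uses the simplest form of the model selection argument of \cite{BBM}. Its second part measures the effect of fitting a sharp image to blurred data.

\begin{lemma}\label{lem:select}
Let $\ell_0\le\ell\le1/2$, $\delta=\ell^\alpha$ and $\rho\ge\delta$.
\begin{enumerate}
\item[(i)] If $f\in\cG$ and $T\subset\Delta_\rho\cG$, then
\[
E\|\hat v(T)-\Delta_\rho f\|^2\lesssim\dist(\Delta_\rho f,T)^2+\delta+\sigma^2\kappa(\rho)\log(2|T|).
\]
\item[(ii)] Let $f=h\star\tilde f\in\cB$, where $h$ has width $s$ and centroid $t=\int zh(z)\,\mathrm dz$, and let $g_0=\tilde f(\cdot-t)$. If $T$ is the net of Lemma~\ref{lem:nets}(i), then
\begin{equation}\label{eq:e}
E\|\hat v(T)-\Delta_\rho g_0\|\lessapprox e(\rho):=\sigma\sqrt{\frac{\kappa(\rho)}\ell}+\frac\delta{\sqrt\rho}+\sqrt{\kappa(\rho)}\,\rho^\alpha+\frac{s^2}{\rho^{3/2}} .
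\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\hat v=\hat v(T)$ and fix $v\in T$. The definition of $\hat v$ gives
\[
\|A_\rho(\hat v-f)\|^2\le\|A_\rho(v-f)\|^2+C\sigma\sqrt{\kappa(\rho)}\;\zeta\,\|A_\rho(\hat v-v)\|,
\]
where $\zeta$ is the largest absolute value of at most $|T|$ standard Gaussian variables. Since $E\zeta^2\lesssim\log(2|T|)$,
\begin{equation}\label{eq:oracle}
E\|A_\rho(\hat v-f)\|^2\lesssim\min_{v\in T}\|A_\rho(v-f)\|^2+\sigma^2\kappa(\rho)\log(2|T|).
\end{equation}
Part (i) follows by applying Lemma~\ref{lem:embed}(i) to both sides.

For (ii), let $\mu$ be $h$ minus the Dirac mass at $t$, so that $f-g_0=\mu\star\tilde f$. The measure $\mu$ has bounded total variation, is supported in $B(0,Cs)$, and has vanishing moments of orders $0$ and $1$. Let $\Psi$ be a Schwartz function with $\hat\Psi=1$ on the unit ball, and let $\Psi_\rho=\rho^{-2}\Psi(\cdot/\rho)$. Taylor's formula gives $\|\mu\star\Psi_\rho\|_1\lesssim s^2/\rho^2$. Convolution with $\Psi_\rho$ does not change the band $\rho$, and $\cS$ is invariant under translations. Therefore
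\[
\|A_\rho(f-g_0)\|\le\|\mu\star\Psi_\rho\|_1\sup_{g\in\cS}\|A_\rho g\|\lesssim\frac{s^2}{\rho^2}\sqrt\rho ,
\]
by \eqref{eq:basic} and Lemma~\ref{lem:embed}(i). At this cost we may replace $f$ by $g_0$ on both sides of \eqref{eq:oracle}. Lemma~\ref{lem:embed}(ii) then gives \eqref{eq:e}.
\end{proof}

\section{Image estimation from $N$ measurements}\label{sec:estimation}

\subsection{Extrapolation to fine scales}

The variance $\sigma^2\kappa(\rho)$ grows like $\rho^{-2}$, so the finest bands cannot be estimated directly. For sharp isolated edges they are determined by coarser ones. Let $m=\lfloor\alpha\rfloor+1$ and $\Theta(x)=\min(x^m,e^{-c_0\sqrt x})$, where $c_0>0$ is a small constant. For dyadic $r_0\le r$, define
\[
|u|_d=\sum_\rho\Theta(d/\rho)\,\|\Delta_\rho u\|,\qquad
\|u\|_*=\sqrt r\,|u|_r+\sum_{r_0\le d<r}d\,|u|_d ,
\]
where $\rho$ and $d$ are dyadic. The quantity $|u|_d$ essentially involves only the bands close to $d$.

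\begin{theorem}\label{th:extra}
There is a constant $r_*>0$ such that, for all $f,g\in\cS$ and all dyadic $\rho<r_0\le r\le r_*$,
\[
\|\Delta_\rho(f-g)\|^2\lesssim\|f-g\|_*+r^\alpha+r_0^2 .
\]
The term $r_0^2$ can be omitted if $f,g\in\cS_0$.
\end{theorem}

The left side is quadratic and the right side is linear. This is the correct scaling: moving an edge by $\delta<r$ changes the image by $\delta$ in squared norm, and changes the band $r$ by $\delta/\sqrt r$ in norm. The scales $d<r$ are needed only near the junctions. The proof is in the Appendix.

\subsection{Estimators for the random camera}

For a blurred image we proceed in three steps. We estimate the coarse bands directly, we fit a sharp image $g$, and we select in each fine band a blurred version of $g$. Predicting sharp edges in order to estimate a blur is a known practical device \cite{JSK}. Here it is justified by a compensation. A blur of width $s$ degrades the fit of $g$ in proportion to $s^2$, but it divides the energy of a band $\rho<s$ by at least a constant times $s^2/\rho^2$.

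\begin{theorem}\label{th:main}
Let $\alpha>1$, $G\ge2$ and $L\ge L_0(\alpha)$. With probability at least $1-1/N$, the camera $V_N^*$ satisfies, simultaneously for all $\sigma\in[0,1]$ and $\cF\in\{\cS,\cB,\cG\}$,
\[
c\,\delta_\cF\le\inf_{\dim V\le N}\cR(\cF,V,\sigma)\le\cR(\cF,V_N^*,\sigma)\le C(\log N)^C\,\delta_\cF .
\]
\end{theorem}

\begin{proof}
The first inequality is Theorem~\ref{th:lower}. For the last one, let $\delta=(\log N)^{C_0}\delta_\cF$ and $\ell=\delta^{1/\alpha}$, with $C_0$ large. We may assume that $N$ is large and $\delta$ is small, since otherwise the estimator $0$ suffices. The choice of $\delta$ ensures that $\ell\ge\ell_0\ge\tau^2$, that $\sigma^2\le\delta\ell$, and that
\begin{align}
\sigma^2\tau^2&\le\delta^3\ell&&\text{if }\cF=\cG,\label{eq:cG}\\
\sigma^2\tau\le\delta^2\ell,\qquad\sigma^2\tau^2&\le\delta^2\ell^2&&\text{if }\cF=\cS\text{ or }\cB,\label{eq:cS}\\
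\sigma^2\tau^2&\le\delta^3&&\text{if }\cF=\cB.\label{eq:cB}
\end{align}
We estimate the bands $\rho<\delta$ by $0$, at a total cost $O(\delta)$ by \eqref{eq:basic}. There remain $O(\log N)$ bands. It suffices to estimate each of them with a risk $\lessapprox\delta$.

\emph{Step 1: direct estimation.} Lemma~\ref{lem:select}(i), with the net of Lemma~\ref{lem:nets}(iii), has a risk $\lessapprox\delta+\sigma^2\kappa(\rho)/\ell$. Since $\sigma^2/\ell\le\delta$, this settles every band such that
\begin{equation}\label{eq:coarse}
\sigma^2\tau^2/\ell\lesssim\delta\rho^2 .
\end{equation}
For $\cF=\cG$, \eqref{eq:cG} gives \eqref{eq:coarse} for all $\rho\ge\delta$, and the proof is complete.

\emph{Step 2: fitting a sharp image.} Let now $\cF$ be $\cS$ or $\cB$. Use the notation $h,s,t,g_0$ of Lemma~\ref{lem:select}(ii), with $s=0$ and $g_0=f$ if $\cF=\cS$. Let $r$ be the median of $\delta,\tau,\ell$, and let $r_0=\min(r,\sqrt\delta)$, both rounded up to dyadic numbers. Then $\delta\le r_0\le r\lesssim\ell$, and
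\begin{equation}\label{eq:r}
\sigma^2\kappa(r)/\ell\lesssim\delta^2/r,\qquad\kappa(r)\lesssim1/r .
\end{equation}
Indeed, the first bound reduces to $\sigma^2\le\delta\ell$ if $\tau\le\delta$, to the first part of \eqref{eq:cS} if $\delta\le\tau\le\ell$, and to its second part if $\tau\ge\ell$. The second bound follows from $r\ge\min(\tau,\ell)\ge\tau^2$.

Let $\hat v$ be the sum over $\rho\ge\delta$ of the estimators of Lemma~\ref{lem:select}(ii). Then $E\|\Delta_\rho(\hat v-g_0)\|\lessapprox e(\rho)$ for every $\rho$, because $\sqrt\rho\le\delta/\sqrt\rho$ when $\rho<\delta$. We have $e(\rho)\le(\rho/d)^\alpha e(d)$ for $\rho\ge d$, and $e(\rho)\le(d/\rho)^{3/2}e(d)$ for $\rho\le d$. As $m>\alpha$, it follows that
\[
E|\hat v-g_0|_d\lessapprox e(d).
\]
By \eqref{eq:r} and $r^\alpha\lesssim\delta$, each of the first three terms of $e(r)$ is $O(\delta/\sqrt r)$. The first three terms of $d\,e(d)$ are nondecreasing in $d$. Hence
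\[
\sqrt r\,e(r)\lesssim\delta+s^2/r,\qquad d\,e(d)\lesssim\delta+s^2/\sqrt d\quad(d\le r),
\]
and so $E\|\hat v-g_0\|_*\lessapprox\delta+s^2/r_0$.

Choose $g$, in a countable dense subset of $\cS$, that minimizes $\|\hat v-g\|_*$ up to $\delta$. Since $g_0\in\cS$, we have $\|g-g_0\|_*\le2\|\hat v-g_0\|_*+\delta$. As $r^\alpha+r_0^2\lesssim\delta$, Theorem~\ref{th:extra} yields
\begin{equation}\label{eq:fit}
E\|\Delta_\rho(g-g_0)\|^2\lessapprox\delta+s^2/r_0\qquad(\rho<r_0).
\end{equation}
Finally, $\tau^2\le r^2\kappa(r)$ and \eqref{eq:r} give
\begin{equation}\label{eq:tau}
\sigma^2\tau^2/\ell\lesssim\delta^2r .
\end{equation}
Since $r_0^2\gtrsim\delta r$, \eqref{eq:coarse} holds for $\rho\ge r_0$. For $\cF=\cS$ we estimate the other bands by $\Delta_\rho g$, and \eqref{eq:fit} with $s=0$ completes the proof.

\emph{Step 3: selecting the blur.} Let $\cF=\cB$. By \eqref{eq:tau} and \eqref{eq:cB},
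\[
\sigma^2\tau^2/\ell\lesssim\delta^2\min(r,\delta/\ell)\lesssim\delta^2r_0 ,
\]
because $\min(r,\delta/\ell)\le\sqrt{r\delta/\ell}\lesssim\sqrt\delta$. Step 1 thus settles all the bands $\rho\ge\sqrt{\delta r_0}$. Consider a band $\delta\le\rho<\sqrt{\delta r_0}$, and note that $\rho<r_0$.

We need $g$ to be independent of the data used in this step. Adding and subtracting a simulated white noise of level $\sigma$ turns the observation into two independent ones of level $\sqrt2\sigma$. Use one for Step 2 and the other here. This changes only the constants, and averaging the final estimator over the simulated noise does not increase its risk.

Apply Lemma~\ref{lem:select}(i), conditionally on $g$, to the net of Lemma~\ref{lem:nets}(ii). Its variance term is, up to a logarithm, at most
\[
\sigma^2\Bigl(1+\frac{\tau^2}{\rho^2}\Bigr)\Bigl(\frac\rho\delta\Bigr)^{1/\alpha}\le\frac{\sigma^2}\ell+\frac{\sigma^2\tau^2}{\delta^2}\le2\delta .
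\]
For its bias term, observe that $f-h\star g(\cdot+t)=h\star(g_0-g)(\cdot+t)$. Since $h_1$ is Lipschitz, $|\hat h(k)|\lesssim\min(1,1/(s|k|))$. By \eqref{eq:fit},
\[
E\bigl\|\Delta_\rho\bigl(f-h\star g(\cdot+t)\bigr)\bigr\|^2
\lessapprox\min\Bigl(1,\frac{\rho^2}{s^2}\Bigr)\Bigl(\delta+\frac{s^2}{r_0}\Bigr)
\le\delta+\frac{\rho^2}{r_0}\le2\delta ,
\]
whatever the value of $s$. The risk in this band is therefore $\lessapprox\delta$.
\end{proof}

\subsection{Comparison with conventional cameras}

The \emph{low-pass camera} $V_N^{\mathrm{low}}$ is spanned by the frequencies $|k|\le\sqrt N/3$. For $N=q^2$ and an integer $\nu\ge1$, a \emph{pixel camera of radius $\nu$} is spanned by the translates on the grid $q^{-1}\Z^2$ of one arbitrary response supported in a ball of radius $\nu/q$. The periodized spaces of compactly supported wavelets are pixel cameras.

\begin{theorem}\label{th:usual}
Let $N$ be large enough and $\sigma\in[0,1]$.
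\begin{enumerate}
\item[(i)] Up to powers of $\log N$, $\cR(\cS_0,V_N^{\mathrm{low}},\sigma)$ is of order
\[
\sigma^{\frac{2\alpha}{\alpha+1}}+\bigl(\sigma^2/\sqrt N\bigr)^{\frac\alpha{2\alpha+1}}+N^{-\alpha/2}.
\]
\item[(ii)] Up to powers of $\log N$, $\cR(\cB,V_N^{\mathrm{low}},\sigma)$ and $\cR(\cG,V_N^{\mathrm{low}},\sigma)$ are of order $\sigma^{2\alpha/(\alpha+1)}+N^{-1/2}$.
\item[(iii)] Every pixel camera $V$ of radius $\nu$ satisfies $\cR(\cB,V,\sigma)\ge c_\nu N^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let now $\tau=3/\sqrt N$, let $\delta$ be the announced rate, and let $\ell=\delta^{1/\alpha}$. We may assume $\delta\le(\log N)^{-4}$, since otherwise the estimator $0$ suffices. The bands $\rho\ge\tau$ are fully observed, so the proof of Lemma~\ref{lem:select} applies to them with $A_\rho=\Delta_\rho$ and $\kappa=1$. Step 1 above and \eqref{eq:basic} give the upper bound in (ii).

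For (i), repeat Step 2 with $g\in\cS_0$ and $r=r_0\asymp(\log N)^3\max(\delta,\tau)$. Build $\hat v$ only from the bands $\rho\ge\max(\delta,\tau)$. The omitted bands contribute $O(e^{-c(\log N)^{3/2}})\lesssim\delta$ to $\|\hat v-f\|_*$. The definition of $\delta$ gives $r^\alpha\lessapprox\delta$ and $\sigma^2r/\ell\lessapprox\delta^2$, hence $\sqrt r\,e(r)\lessapprox\delta$. Theorem~\ref{th:extra}, without the term $r_0^2$, settles the bands $\delta\le\rho<r$. Step 1 settles the bands $\rho\ge r$.

\emph{Lower bounds.} The terms that contain $\sigma$ come from Theorem~\ref{th:lower}. For the others, it suffices by \eqref{eq:assouad} to find two distant images with the same projection.

For (i), let $q=\lceil\sqrt N\rceil$ and periodize $a(y)\one\{y>cq^{-\alpha}\sin2\pi qx\}$. Here $a$ is a small smooth bump, supported in $|y|\le1/4$ and constant near $0$. This image has period $1/q$ in $x$, so its low-pass projection does not depend on $x$. Its translate by $(1/(2q),0)$ has the same projection and lies at squared distance $\gtrsim q^{-\alpha}$.

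For (ii) and (iii), let $g$ be the periodization of $\one\{0<y<1/2\}$. Let $\chi$ be a smooth even probability density on $[-1,1]$ with $|\hat\chi(\xi)|\lesssim e^{-c\sqrt{|\xi|}}$. Given $b$ with $\|b\|_{\Ca([-1,1])}\le1$ and $\int\chi b=0$, define the probability kernels
\[
h_\pm(x,y)=s^{-2}\chi(x/s)\chi(y/s)\bigl(1\pm b(y/s)\bigr).
\]
The function $u=(h_+-h_-)\star g$ depends only on $y$ and is supported within $s$ of the two edges. It satisfies
\[
\|u\|^2=8s\int_{-1}^1\Bigl|\int_{-1}^y\chi b\Bigr|^2\mathrm dy .
\]

For (iii), take $s=1/q$. All the pixels of a row give the same measurement of $u$, and at most $4\nu+6$ rows meet its support. So there is a polynomial $b$ of degree at most $4\nu+7$ and of $\Ca$ norm $1$ such that $\int\chi b=0$ and $P_Vu=0$. By equivalence of norms on polynomials, $\|u\|^2\ge c_\nu s$. The two images are $h_\pm\star g$.

For (ii), take $s=c/\sqrt N$, with $c$ small enough that $|\hat h_-(k)|\ge1/2$ for $|k|\le\sqrt N$. Take $b(y)=cM^{-\alpha}\sin2\pi My$ with $M=(\log N)^3$. An integration by parts gives $\|u\|^2\gtrsim sM^{-2\alpha-2}$, whereas $|\hat u(k)|\lesssim e^{-c\sqrt M}$ for $|k|\le\sqrt N$. Write $V=V_N^{\mathrm{low}}$, and let $v\in V$ solve $h_-\star v=P_Vu$. Both $\|v\|_{\Ca}$ and $\|P_Vu\|$ decay faster than any power of $N$. The images $h_+\star g$ and $h_-\star(g+v)$ thus belong to $\cB$ and have the same projection. Their squared distance is $\|u-P_Vu\|^2\gtrsim N^{-1/2}(\log N)^{-6\alpha-6}$.
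\end{proof}

To read these results, put $\sigma^2=N^{-\beta}$ and ignore logarithms. On $\cS_0$, the low-pass camera is optimal exactly when $\beta\le\alpha$. On $\cB$, it is optimal exactly when $\beta\le(\alpha+1)/(2\alpha)$, that is, when it already reaches the rate of the full observation. For every larger $\beta$, the random camera improves on it, and on all pixel cameras of fixed radius, by a power of $N$. For the best camera, the blur costs nothing if $\alpha\le2$. If $\alpha>2$, it lowers the exponent of $\sigma^2/N$ to $1/3$.

The arXiv version of \cite{DLM} takes $N\asymp\sigma^{-2}$. This value is too small for $\alpha>1$: by Theorem~\ref{th:lower}, every camera then has a minimax risk $\gtrsim\sigma^{3\alpha/(2\alpha+1)}$. A larger power of $1/\sigma$ would change only the constant in the threshold used there. For $\alpha=2$ and $N\asymp\sigma^{-2}$, the low-pass camera has risk $\sigma$ on $\cB$. The best camera has risk $\sigma^{8/7}$ on $\cG$ and $\sigma^{6/5}$ on $\cB$, against $\sigma^{4/3}$ for the full observation.

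The law of $V_N^*$ depends only on $N$, but our estimators use $\alpha$, $L$, $G$ and $\sigma$. We have not shown that these rates can be attained by a fast algorithm such as a best basis search.

\appendix
\section{Proof of Theorem~\ref{th:extra}}

We bound the local energy of $f-g$ by its inner product with one smooth oscillating function, and then sum over windows.

Call a compactly supported function \emph{regular} if its derivatives of each order $j$ are bounded by $C^{j+1}(j!)^2$. There exist regular nonnegative cutoff functions. Regularity is preserved, with another constant, by products, rotations, and multiplication by polynomials of bounded degree and bounded coefficients. Let $K=400$. A \emph{test function} is a regular function, supported in $B(0,K)$, that is orthogonal to the polynomials of degree less than $m$. Note that $m>p$.

\begin{lemma}\label{lem:local}
Let $d$ be smaller than a small constant. Suppose that, on $B(z,Kd)$, each of $f$ and $g$ has the form $a+b\one_H$ of Definition~\ref{def:sharp}, and let $u=f-g$. There are a polynomial $\pi$ of degree at most $p$ and a test function $\varphi$ such that
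\[
\int_{B(z,d)}|u-\pi|^2\le\Bigl\langle u,\varphi\Bigl(\frac{\cdot-z}d\Bigr)\Bigr\rangle+Cd^{\alpha+1}.
\]
\end{lemma}

\begin{proof}
Rescale $B(z,d)$ to the unit ball. The error allowed becomes $Cd^{\alpha-1}$.

\emph{A common frame.} Discard any edge that misses $B(0,K)$. For each remaining edge, keep the arc whose abscissa, in its own frame, lies in $[-10K,10K]$. This arc contains all the points of the edge in $B(0,K)$, and its tangent turns by $O(d^{\min(1,\alpha-1)})$.

Given two lines, some direction makes an angle of at least $45^\circ$ with both. We can thus choose a frame in which each arc is a graph $y=\gamma_i(x)$ with $|\gamma_i'|\le2$, over an interval that contains $[-1,1]$. By the inverse function theorem, applied before rescaling, $\gamma_i$ is within $Cd^{\alpha-1}$ of a polynomial of degree at most $p$ on $[-1,1]$.

On $[-1,1]$ each $|\gamma_i|$ varies by at most $4$. So there is $Y\in\{10,40,160\}$ such that no $|\gamma_i|$ takes a value in $[Y,2Y]$. In the box $\Pi=[-1,1]\times[-2Y,2Y]\subset B(0,K)$, each edge is either absent or contained in $|y|<Y$.

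Replace the graphs and the $\Ca$ coefficients by their Taylor polynomials, and use $\one\{y<\gamma\}=1-\one\{y>\gamma\}$ a.e. On $\Pi$ we obtain $u=\pi+v+\epsilon$, where $|\epsilon|\lesssim1$, $\int_\Pi|\epsilon|\lesssim d^{\alpha-1}$ and
\[
v=b_0\one\{y>\gamma_2(x)\}+b_1\bigl(\one\{y>\gamma_1(x)\}-\one\{y>\gamma_2(x)\}\bigr).
\]
Now $\pi,b_0,b_1,\gamma_1,\gamma_2$ are polynomials of degree at most $p$ with bounded coefficients, and $|\gamma_i|\le Y+1$ on $[-1,1]$. An absent edge is represented by $\gamma_i=0$ with a zero jump.

\emph{Testing $v$.} Let
\[
Q(x)=\int_{\gamma_1(x)}^{\gamma_2(x)}b_1(x,y)^2\,\mathrm dy ,
\]
which is a polynomial of bounded degree. Write $[\,\cdot\,]$ for the Euclidean norm of the coefficients of a polynomial. Since $[b_0]\lesssim1$,
\[
\int_\Pi v^2\lesssim[b_0]^2+\int_{-1}^1|Q|\lesssim[b_0]+[Q].
\]
Let $\Pi_\pm$ be the part of $\Pi$ where $\pm y\ge3Y/2$. Then $v=0$ on $\Pi_-$ and $v=b_0$ on $\Pi_+$. Fix nonzero nonnegative regular cutoffs $\chi_\pm$ supported in $\Pi_\pm$, $\chi_1$ supported in $[-1,1]$, and $\chi_2$ supported in $[-2Y,2Y]$ and equal to $1$ on $[-3Y/2,3Y/2]$. With the convention $0/0=0$, put
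\[
\varphi_0=\chi_+\frac{b_0}{[b_0]},\qquad\varphi_1=\chi_1(x)\chi_2(y)\,b_1(x,y)\frac{Q(x)}{[Q]} .
\]
Norms on polynomials of bounded degree are equivalent. Therefore
\[
\int v\varphi_0\ge c[b_0],\qquad
\int v\varphi_1=\frac1{[Q]}\int\chi_1Q^2+O([b_0])\ge c[Q]-C[b_0].
\]
A combination $\varphi_2=C_1\varphi_0+C_2\varphi_1$ with constant coefficients thus satisfies $\int v\varphi_2\ge2\int_\Pi v^2$.

\emph{Removing the moments.} Subtract from $\varphi_2$ the product of $\chi_-$ with the polynomial of degree less than $m$ that cancels all its moments of degree less than $m$. This polynomial solves a fixed invertible Gram system, so its coefficients are bounded. The result is a test function $\varphi$ supported in $\Pi$. Since $v=0$ on $\Pi_-$ and $\int\pi\varphi=0$,
\[
\int u\varphi=\int v\varphi_2+O(d^{\alpha-1})\ge2\int_\Pi v^2-Cd^{\alpha-1}\ge\int_\Pi|u-\pi|^2-C'd^{\alpha-1}.
\]
As $\Pi$ contains the unit ball, the lemma follows.
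\end{proof}

\begin{lemma}\label{lem:sum}
Let $z_1,\dots,z_M\in\T^2$ be $d/2$-separated, with $Kd\le1/8$. Let $\varphi_1,\dots,\varphi_M$ be test functions, and let $\Phi$ be the periodization of $\sum_i\varphi_i((\cdot-z_i)/d)$. Then $|\langle u,\Phi\rangle|\lesssim d\sqrt M\,|u|_d$ for all $u\in L^2(\T^2)$.
\end{lemma}

\begin{proof}
It suffices to prove that $\|\Delta_\rho\Phi\|\lesssim d\sqrt M\,\Theta(d/\rho)$. The balls $B_i=B(z_i,Kd)$ have bounded overlap.

Suppose $\rho<d$. For every $j$,
\[
\|\Delta_\rho\Phi\|\le(C\rho)^j\bigl(\|\partial_x^j\Phi\|+\|\partial_y^j\Phi\|\bigr)\lesssim d\sqrt M\,(C'\rho/d)^j(j!)^2 .
\]
Taking $j=\lfloor c\sqrt{d/\rho}\rfloor$ with $c$ small gives the factor $e^{-c_0\sqrt{d/\rho}}$. This fixes $c_0$.

Suppose $\rho\ge d$, and let $v\in W_\rho$. By Poincar\'e's inequality, $v$ is within $Cd^m\|\nabla^mv\|_{L^2(B_i)}$, in $L^2(B_i)$, of a polynomial of degree less than $m$. The vanishing moments and the Cauchy--Schwarz inequality give
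\[
|\langle v,\Phi\rangle|\lesssim d^{m+1}\sum_i\|\nabla^mv\|_{L^2(B_i)}\lesssim d\sqrt M\,(d/\rho)^m\|v\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:extra}]
Let $u=f-g$, $Z=Z_f\cup Z_g$ and $D(z)=\dist(z,Z)/(KL)$, with $D=\infty$ if $Z$ is empty. Take $r_*\le1/(KL)$, small enough for Lemma~\ref{lem:local}. Put
\[
\Omega_r=\{D\ge r\},\qquad\Omega_d=\{d\le D<2d\}\quad\text{for dyadic }r_0\le d<r .
\]
The rest of the torus is empty if $Z$ is empty, and has area $O(r_0^2)$ otherwise. Since $\psi_\rho\star u$ is bounded, it contributes $O(r_0^2)$ to $\|\psi_\rho\star u\|^2$.

In each $\Omega_d$, $r_0\le d\le r$, choose a maximal $d/2$-separated set of points $z$. The balls $B(z,d/2)$ cover $\Omega_d$, and we call the balls $B(z,d)$ windows. Since $\rho\le d/2$, every polynomial $\pi$ of degree at most $p$ satisfies
\[
\int_{B(z,d/2)}|\psi_\rho\star u|^2\lesssim\int_{B(z,d)}|u-\pi|^2 .
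\]
By Definition~\ref{def:sharp}, Lemma~\ref{lem:local} applies to every window.

For $d<r$ there are $O(1)$ windows of radius $d$. By Lemmas~\ref{lem:local} and~\ref{lem:sum}, they contribute $O(d\,|u|_d+d^{\alpha+1})$.

For $d=r$, fix a bounded number of balls of radius $1/8$ such that each window lies in one of them, together with representations \eqref{eq:chart} of $f$ and $g$ on these balls. Only $O(1/r)$ windows meet one of the corresponding edges. By the same two lemmas, they contribute $O(\sqrt r\,|u|_r+r^\alpha)$. On each of the $O(r^{-2})$ other windows, $u$ has a bounded $\Ca$ norm, so they contribute $O(r^{2\alpha})$ in all.

Adding these bounds and using $\|\Delta_\rho u\|\le\|\psi_\rho\star u\|$ proves the theorem.
\end{proof}

\end{document}
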